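\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{cite}
\usepackage{enumitem}

\newcommand{\FF}{{\mathbb F}}
\newcommand{\Bc}{{\mathcal B}}
\newcommand{\Mc}{{\mathcal M}}
\newcommand{\Jc}{{\mathcal J}}
\newcommand{\Pc}{{\mathcal P}}
\newcommand{\dsf}{{\mathsf d}}
\newcommand{\qsf}{{\mathsf q}}
\newcommand{\Ksf}{{\mathsf K}}
\newcommand{\Clin}{C_{\rm lin}}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\spn}{span}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\allowdisplaybreaks

\title{The Linear Capacity of the 4-user \\ Linear Computation Broadcast Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the optimal rate of vector linear codes for every 4-user Linear Computation Broadcast Channel (4-LCBC) over every finite field.
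The rate is the value of an explicit finite linear program with $O(\mathsf d)$ variables, where $\mathsf d$ is the dimension of the data.
Each variable corresponds to an indecomposable configuration of four subspaces.
The optimal linear rate is therefore rational and is attained with a finite batch size.
A code within $\eta$ of it can be constructed in expected time polynomial in the input size and $1/\eta$, although optimal scalar linear coding is NP-hard with four users.
The proof decomposes the code into indecomposable pieces, and uses noncommutative rank to show that the users constrain these pieces separately.
The converse is for linear codes. The optimal linear rate is at most $4/3$ times the unrestricted capacity, and can be strictly larger than that capacity.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In the Linear Computation Broadcast Channel (LCBC) of Sun and Jafar~\cite{sun2020}, a server holds data over a finite field, and each of $\Ksf$ users knows some linear functions of the data and asks for others.
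The model contains index coding, as well as the delivery phase of coded caching with linear placement.
As in~\cite{ma2025}, we call the least number of broadcast symbols per computation the {\it capacity}. Its restriction to vector linear codes is the {\it linear capacity}.

The capacity is known for two users~\cite{sun2020} and for three users~\cite{yao2024capacity}, and in both cases linear codes achieve it.
For more users, Yao and Jafar~\cite{yao2024generic} treated generic symmetric instances over large fields.
For arbitrary instances with four users, to our knowledge, even the linear capacity was unknown.
For a fixed batch size, finding the best linear code is a min-rank problem~\cite{lee2015}.
The linear capacity, like the fractional minimal rank of~\cite{grossmann2017}, is an infimum over all batch sizes. Its definition does not show that it is rational, attained, or computable.

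The 3-user solution decomposes the signal spaces $U_1,U_2,U_3$, where $U_k$ is spanned by what user~$k$ knows and wants. A Linear Program (LP) then allocates the transmissions.
Ma and Tuninetti~\cite{ma2025} proposed such a decomposition, and an LP, for any $\Ksf$.
They left out subspaces such as $(U_1+U_2)\cap(U_3+U_4)$, which first appear with four users. They asked how much this omission costs, which further dependencies can be exploited, and how the resulting rate compares with a converse.
We find the exact LP for linear codes and four users.

The obstacle is that a 4-LCBC consists of four nested pairs of subspaces. Classifying such systems is a wild problem in the sense of representation theory, so no normal form for the instance is available.
A {\it code}, however, carries only four subspaces, namely its intersections with the four signal spaces, and systems of four subspaces were classified by Gelfand and Ponarev's four subspace theorem~\cite{gelfand1972}.
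We show that, once the isomorphism type of the code is fixed, each user's side information imposes only linear constraints on the multiplicities of its summands.

\paragraph*{Contributions}
\begin{itemize}[leftmargin=*]
\item For every $\Ksf$, the linear capacity is the value of an LP with one variable per indecomposable configuration of $\Ksf$ subspaces (Theorem~\ref{thm:K}). For $\Ksf\geq4$ there are infinitely many variables.
\item For $\Ksf=4$, an explicit list of $O(\dsf)$ variables suffices (Theorem~\ref{thm:four}). This is the main result. It shows that the linear capacity is rational and attained.
\item For $\Ksf=4$, nearly optimal linear codes can be constructed in expected polynomial time. In contrast, optimal scalar linear coding is NP-hard, and exactly optimal linear codes may need batch size $2^{\Omega(\dsf/\log\dsf)}$ (Theorem~\ref{thm:complexity}).
\item For $\Ksf=4$, the LP gives the unrestricted capacity within a factor $4/3$. It gives it exactly for two families of instances, with capacities $2\pm1/n$ (Theorem~\ref{thm:unrestricted}).
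\end{itemize}
We also show that ranks of sums and intersections, however deeply nested, do not determine the 4-user linear capacity, and that the LP stated in~\cite{ma2025} needs an additional constraint to be achievable.

The closest use of the four subspace problem that we know is by Sun~\cite{sun2026}. He showed that the capacity of a many-to-one computation problem, defined by four lines in a plane, depends on their cross-ratio.
Our achievability proof uses the duality theorem for noncommutative rank~\cite{fortin2004,ivanyos2018}, and reconciles the users over an extension field as in~\cite{yao2024capacity}.
Numerical criteria of a similar kind, for embedding multiples of one representation into multiples of another, appear in~\cite{kerkmann2014}.

\paragraph*{Paper Organization}
Section~\ref{sec:model} defines the problem, and Section~\ref{sec:decomposition} collects the algebraic tools.
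Section~\ref{sec:main} states the results.
Section~\ref{sec:examples} works out two examples, and Section~\ref{sec:conclusion} lists what remains open.
The theorems are proved in the appendices.

\paragraph*{Notation Convention}
We write $[n]=\{1,\ldots,n\}$ and $\FF=\FF_\qsf$.
For a vector space $A$, its dual is $A^*$, and $A^n$ is the direct sum of $n$ copies.
All spaces are finite dimensional.
Entropies are in $\qsf$-ary units.

\section{System Model}
\label{sec:model}

We use the model of~\cite{yao2024capacity,ma2025}.
One instance of the data is a vector of $\dsf\geq1$ symbols of $\FF$. We identify a linear function of the data with its coefficient vector in $U_0:=\FF^\dsf$.
\begin{itemize}[leftmargin=*]
\item User $k\in[\Ksf]$ knows the functions in a subspace $V'_k\subseteq U_0$ and wants those in a subspace $V_k\subseteq U_0$. Its {\it signal space} is $U_k:=V'_k+V_k$, and $m_k:=\dim (U_k/V'_k)$.
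\item A code with batch size $L$ and rate $R$ maps $L$ instances of the data to $RL$ symbols of $\FF$. From these symbols and its side information, each user must recover its demand for all $L$ instances, for every value of the data.
\item The capacity $C$ is the infimum of the rates of all codes. The linear capacity $\Clin$ is the infimum over codes with an $\FF$-linear encoder. A code with $L=1$ is {\it scalar}.
\end{itemize}
A linear encoder is described by the subspace $X_0\subseteq U_0^L$ spanned by the functions it sends. After redundant symbols are removed, its rate is $(\dim X_0)/L$. All users can decode if and only if
\begin{align}
U_k^L\subseteq X_0+(V'_k)^L,\qquad \forall k\in[\Ksf].
\label{eq:decode}
\end{align}
Clearly $C\leq\Clin\leq\dsf$.

\section{Subspace Decomposition into Blocks}
\label{sec:decomposition}

A {\it configuration} $M=(M_0;M_1,\ldots,M_\Ksf)$ is a vector space $M_0$ together with $\Ksf$ subspaces.
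Its {\it size} is $|M|:=\dim M_0$, and its dimension vector is $(\dim M_0;\dim M_1,\ldots,\dim M_\Ksf)$.
A {\it morphism} $f:M\to N$ is a linear map $M_0\to N_0$ with $f(M_k)\subseteq N_k$ for all $k$.
The morphisms form a vector space $\Hom(M,N)$, whose dimension we denote by $\hom(M,N)$.
A configuration $M$ is a {\it subconfiguration} of $N$ if $M_i\subseteq N_i$ for $0\leq i\leq \Ksf$.

A {\it block} is a nonzero configuration, up to isomorphism, that is not a direct sum of two nonzero configurations.
Every configuration is a direct sum of blocks, with uniquely determined multiplicities.
The signal spaces form a configuration $U=(U_0;U_1,\ldots,U_\Ksf)$, which does not record the position of $V'_k$ inside $U_k$.

Now let $\Ksf=4$. Define
\begin{align*}
\epsilon_k(M)&:=\dim M_k-|M|/2, \qquad k\in[4],\\
\delta(M)&:=\textstyle\sum_{k=1}^4\dim M_k-2|M|.
\end{align*}
A block is {\it preprojective}, {\it regular} or {\it preinjective} according to whether its {\it defect} $\delta$ is negative, zero or positive.
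The Euler form is
\begin{align}
\langle M,N\rangle
&:=\sum_{i=0}^4\dim M_i\dim N_i-|N|\sum_{k=1}^4\dim M_k \notag\\
&=\frac{|M|\delta(N)-|N|\delta(M)}{2}+\epsilon(M)\cdot\epsilon(N).
\label{eq:euler}
\end{align}
For a monic polynomial $g$, put $A=\FF[x]/(g)$. We let $H(g)$ be the space $A\oplus A$ with the four subspaces
\begin{align*}
A\oplus0,\quad 0\oplus A,\quad \{(a,a)\}_{a\in A},\quad \{(a,xa)\}_{a\in A}.
\end{align*}
Its endomorphism ring is $A$.

Kernels, images and quotients are formed in each of the five spaces separately.
In a quotient, the maps $M_k\to M_0$ need not be injective.
Allowing this adds just four indecomposable objects, each with $M_0=0$ and a single one-dimensional $M_k$. They have defect $1$.

\begin{table}
\centering
\caption{Dimension vectors of the blocks for $\Ksf=4$, up to the order of the four subspaces. Here $n\geq0$ and $\bar n=n+1$.}
\label{tab:blocks}
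\begin{tabular}{rll}
\toprule
$\delta$ & odd size & even size\\
\midrule
$-2$ & $(2n+1;\,n,n,n,n)$ & \\
$-1$ & $(2n+1;\,\bar n,n,n,n)$ & $(2\bar n;\,\bar n-1,\bar n,\bar n,\bar n)$\\
$0$ & $(2n+1;\,\bar n,\bar n,n,n)$ & $(2\bar n;\,\bar n,\bar n,\bar n,\bar n)$\\
$1$ & $(2n+1;\,\bar n,\bar n,\bar n,n)$ & $(2\bar n;\,\bar n+1,\bar n,\bar n,\bar n)$\\
$2$ & $(2n+1;\,\bar n,\bar n,\bar n,\bar n)$ & \\
\bottomrule
\end{tabular}
\end{table}

The next lemma summarizes the solution of the four subspace problem~\cite{gelfand1972}. For arbitrary fields, see~\cite{dlab1976,medina2004} and~\cite[Ch.~VIII]{ars1995}.

\begin{lem}\label{lem:class}
Let $\Ksf=4$, and let $M$ and $N$ be blocks.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The dimension vectors of blocks are exactly those in Table~\ref{tab:blocks}. In particular, $\|\epsilon(M)\|_2\leq1$ and $|\delta(M)|\leq2$. A non-regular block is determined by its dimension vector.
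\item If $\sgn\delta(M)>\sgn\delta(N)$, then $\Hom(M,N)=0$. If $M$ and $N$ are not both regular, then
\begin{align}
\hom(M,N)=\max\{0,\langle M,N\rangle\}. \label{eq:hom}
\end{align}
\item Call a direct sum of regular blocks regular. A morphism between regular configurations has regular kernel, image and cokernel. The regular subconfigurations of a regular block form a chain. The number of steps in the chain is the {\it length} of the block, and blocks of length one are called {\it simple}.
\item The regular blocks fall into families called {\it tubes}, with no nonzero morphisms between different tubes.
Each monic irreducible $\pi\notin\{x,x-1\}$ gives a {\it homogeneous} tube, which consists of the blocks $H(\pi^\ell)$ of length $\ell\geq1$.
There are three other, {\it exceptional}, tubes. Each has two simple blocks, with dimension vectors $(1;1,1,0,0)$ and $(1;0,0,1,1)$ up to the order of the subspaces. These two alternate along the chain of a block, and there is exactly one block for each length and each choice of the first step.
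\end{enumerate}
\end{lem}

Equation~\eqref{eq:hom} combines two standard facts: $\langle M,N\rangle=\hom(M,N)-\dim\mathrm{Ext}^1(M,N)$, and non-regular blocks are directing, so that one of the two terms vanishes.

We call the blocks outside the homogeneous tubes {\it discrete}. There are at most $16$ of each size, and their matrices are listed in~\cite{medina2004,mroz2012}.

Our second tool is an analogue of Hall's theorem for spaces of matrices.

\begin{lem}[{\cite{fortin2004}, \cite[Theorem~1.5 and Corollary~1.7]{ivanyos2018}}]\label{lem:ncrank}
Let $\Bc$ be a space of linear maps $A\to B$ over a finite field. For a subspace $Y\subseteq A$, let $\Bc(Y)$ be the span of all $b(y)$ with $b\in\Bc$ and $y\in Y$.
Exactly one of the following holds:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item some $Y$ has $\dim\Bc(Y)<\dim Y$;
\item for some $n\geq1$, the space $\FF^{n\times n}\otimes\Bc$ contains an injective map $A^n\to B^n$.
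\end{enumerate}
Given a basis of $\Bc$, a deterministic polynomial-time algorithm finds such a subspace or such a map.
\end{lem}

The cited statements are for square matrices. If $\dim A>\dim B$, then (a) holds with $Y=A$. Otherwise, append $\dim B-\dim A$ unconstrained columns, which does not change the subspaces satisfying (a).

\section{Linear Capacity of the 4-LCBC}
\label{sec:main}

We first measure what a block can do for a user. Let
\begin{align*}
D_k:=\{e\in U_k^*:\ e(V'_k)=0\}=(U_k/V'_k)^*,
\end{align*}
which has dimension $m_k$.
For a subspace $E\subseteq D_k$ and a configuration $M$, define
\begin{multline}
\rho_{k,E}(M):=\dim\spn\big\{e\circ f|_{M_k}:\\ e\in E,\ f\in\Hom(M,U)\big\}.
\label{eq:rho}
\end{multline}
The span is a subspace of $M_k^*$, so $\rho_{k,E}(M)\leq\dim M_k$.
The number $\rho_{k,E}(M)$ is computed by Gaussian elimination, and it is additive over direct sums in $M$.

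For a set $\Mc$ of blocks, let $\mathsf{LP}(\Mc)$ be the infimum of
\begin{align}
\sum_{M\in\Mc}\lambda_M\,|M|
\label{eq:objective}
\end{align}
over all finitely supported $\lambda\geq0$ such that
\begin{align}
\sum_{M\in\Mc}\lambda_M\,\rho_{k,E}(M)\geq\dim E,\quad \forall k\in[\Ksf],\ E\subseteq D_k.
\label{eq:constraint}
\end{align}
Since $\FF$ is finite, there are finitely many constraints.

\begin{thm}\label{thm:K}
For every K-LCBC, $\Clin=\mathsf{LP}(\text{all blocks})$.
Moreover, every finitely supported rational solution $\lambda\geq0$ of~\eqref{eq:constraint} gives a linear code whose rate is at most~\eqref{eq:objective}.
$\hfill\square$
\end{thm}

\begin{thm}\label{thm:four}
For a 4-LCBC over any finite field, let $\Mc(U)$ consist of
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item all discrete blocks of size at most $6\dsf+5$;
\item the homogeneous blocks $H(\pi^j)$ for which $U$ has a direct summand $H(\pi^\ell)$ with $\ell\geq j$;
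\item one block $G=H(\gamma)$, where $\gamma$ is any monic irreducible polynomial of degree $\dsf+1$.
\end{enumerate}
This list has at most $97\dsf+81$ members, and
\begin{align*}
\Clin=\mathsf{LP}(\Mc(U)).
\end{align*}
In particular, $\Clin$ is rational and is attained by a linear code with finite batch size.
$\hfill\square$
\end{thm}

\begin{rem}
A block is a type of multicast message. One copy of $M$ costs $|M|$ symbols and offers user~$k$ up to $\dim M_k$ equations.
Table~\ref{tab:blocks} says that, with four users, an indecomposable message of $s$ symbols offers between $2s-2$ and $2s+2$ equations in total.
The messages of~\cite{ma2025} correspond to two kinds of blocks: a line shared by a set of users, and $t$ lines in general position in dimension $t-1$. For $\Ksf=4$ these have size at most three.
$\hfill\square$
\end{rem}

\begin{rem}
The proofs treat one user at a time. Hence Theorem~\ref{thm:four} also holds for any number of users whose signal spaces take at most four distinct values, with~\eqref{eq:constraint} imposed for each user.
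Applied to an instance rewritten over the prime subfield of $\FF$, the theorem gives the optimal rate of additive codes.
$\hfill\square$
\end{rem}

The LP can have exponentially many constraints, but Lemma~\ref{lem:ncrank} tests them all at once.

\begin{thm}\label{thm:complexity}
Let $\Ksf=4$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Given an instance and $\eta\in(0,1]$, a Las Vegas algorithm constructs a linear code of rate at most $\Clin+\eta$ in expected time polynomial in $\dsf$, $\log\qsf$ and $1/\eta$. The exact value of $\Clin$ can be found in expected time $\dsf^{O(\dsf)}\mathrm{poly}(\log\qsf)$.
\item Over any fixed finite field, it is NP-complete to decide whether there is a scalar linear code of at most a given rate.
\item Over any fixed finite field and for every $n\geq2$, there is an instance with $\dsf=O(n\log n)$ in which every linear code of rate $\Clin$ has batch size divisible by $2^n$. $\hfill\square$
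\end{enumerate}
\end{thm}

The last theorem concerns codes that need not be linear.

\begin{thm}\label{thm:unrestricted}
Let $\Ksf=4$, over any finite field.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Every instance satisfies $\frac34\Clin\leq C\leq\Clin$.
\item For every $n\geq1$ and either sign, there is an instance with $m_1=\cdots=m_4=1$ and $C=\Clin=2\pm1/n$. Every optimal solution of its LP uses the block with dimension vector $(2n\pm1;n,n,n,n)$. $\hfill\square$
\end{enumerate}
\end{thm}

With three users, the capacity is always a multiple of $1/2$~\cite[Theorem~1]{yao2024capacity}.
Part (b) shows that with four users every denominator occurs, and that no fixed finite list of blocks serves all instances.

The four theorems are proved in Appendices~\ref{app:K}--\ref{app:unrestricted}.

\section{Examples for Theorem~\ref{thm:four}}
\label{sec:examples}

\subsection{Eight Equations from Five Symbols}
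\label{sec:crossratio}

Let $\qsf\geq7$ and $t_1,\ldots,t_4\in\FF\setminus\{0,1\}$. The data are $(A_i,B_i)_{i\in[4]}$. Put
\begin{align*}
(g_{i1},g_{i2},g_{i3},g_{i4})=(A_i,\ B_i,\ A_i+B_i,\ A_i+t_iB_i).
\end{align*}
User~$k$ wants $g_{kk}$ and knows $g_{ik}$ for all $i\neq k$. Thus $U=\bigoplus_iH(x-t_i)$.
Since $U_1\cap U_2=0$, letting users~1 and~2 cooperate gives $C\geq2$.

\paragraph*{Equal cross-ratios}
If all $t_i$ are equal, the server sends $\sum_iA_i$ and $\sum_iB_i$. Hence $C=\Clin=2$.

\paragraph*{Distinct cross-ratios}
If the $t_i$ are distinct, then $\Clin=5/2$.
Each $D_k$ is a line, so there are four nontrivial constraints. Their coefficients satisfy
\begin{align*}
\rho_k(M)\leq\min\{\dim M_k,\ \hom(M,H(x-t_k))\}.
\end{align*}
We claim that every block has $\sum_k\rho_k(M)\leq\frac85|M|$.
For a preinjective block the sum is zero.
A regular block maps to at most one $H(x-t_k)$, so its sum is at most $|M|$.
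For a preprojective block with defect $\delta$, equation~\eqref{eq:hom} gives $\hom(M,H(x-t_k))=-\delta$. The sum is then at most both $2|M|+\delta$ and $-4\delta$, and so at most
\begin{align*}
\tfrac45(2|M|+\delta)+\tfrac15(-4\delta)=\tfrac85|M|.
\end{align*}
Adding the four constraints now gives $\Clin\geq5/2$.

For achievability, let $P$ be the block $(5;2,2,2,2)$, which has $\hom(P,H(x-t_k))=2$.
A morphism to $H(x-t_k)$ that vanishes on $P_k$ is a morphism to the block $N$ formed by the other three lines of that plane. By~\eqref{eq:euler}, $\langle P,N\rangle=0$, so that morphism is zero.
Thus $\rho_k(P)=2$ for all $k$, and $\lambda_P=1/2$ achieves $5/2$.

\paragraph*{Consequences}
Every subspace built from the $V_k$ and $V'_k$ by sums and intersections is a direct sum over the four planes. Each summand is zero, one of the four lines, or the whole plane, and which one does not depend on $t_i$.
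So all ranks of such subspaces agree in the two cases, while the linear capacities differ.
Therefore no LP whose data are such ranks gives $\Clin$, even if it includes all the subspaces omitted in~\cite{ma2025}.

The example also shows that $C<\Clin$ is possible.
Take $\qsf=16$, and let $t_1,\ldots,t_4$ be the conjugates of an element $t$ of degree four over $\FF_2$.
Let $\sigma_i$ be the field automorphism with $\sigma_i(t_i)=t$.
Sending $\sum_i\sigma_i(A_i)$ and $\sum_i\sigma_i(B_i)$ serves all users, so $C=2$ and $\Clin/C=5/4$.
The gain from coding over a subfield is known from~\cite{yao2024generic,sun2026}.

\subsection{A Constraint Missing from the LP of~\cite{ma2025}}
\label{sec:missing}

Let the data be $(a,b,c,u,v)$.
User~1 knows $a+b+c$ and wants $a,b,u$.
User~2 knows $v$ and wants $a$.
Users~3 and~4 both know $u+v$, and want $b$ and $c$ respectively.
In the notation $U_{ij}=U_i\cap U_j$ and $U_{1(ij)}=U_1\cap(U_i+U_j)$ of~\cite{ma2025}, the spaces $U_{12},U_{13},U_{14}$ are spanned by $a,b,c$ respectively, and
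\begin{gather*}
U_{1(23)}=\spn\{a,b,u\},\qquad U_{1(24)}=\spn\{a,c,u\},\\
U_{1(34)}=\spn\{b,c\}.
\end{gather*}
Any two of the $U_{1j}$ have rank two modulo $V'_1$, and any two of the $U_{1(ij)}$ span $U_1$.
It follows that $\lambda_{12}=\lambda_{13}=\lambda_{14}=1$, with all other variables zero, satisfies the constraints stated in~\cite[Theorem~IV.1 and Section~V-A]{ma2025}. Its rate is $3$.

However, $C\geq10/3$.
Take any code and uniform data. For a subspace $Y\subseteq U_0$, let $h(Y)$ be $1/L$ times the mutual information between the broadcast and the values of the functions in $Y$ on the whole batch.
Then $h$ is monotone, $h(0)=0$ and $h(U_0)\leq R$. Functional submodularity of entropy, as used in~\cite{yao2024capacity}, gives
\begin{align}
h(Y)+h(Y')\leq h(Y+Y')+h(Y\cap Y').
\label{eq:super}
\end{align}
Decodability gives $h(U_k)\geq m_k$. For $Y=\spn\{a,b,c\}\supseteq V'_1$, it also gives $h(Y)=h(U_1)-1$.
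By~\eqref{eq:super}, $h(U_{1k})\geq h(U_1)+1-R$ for $k=2,3,4$, and $h(Y)\geq\sum_{k=2}^4h(U_{1k})$.
Hence $3R\geq2h(U_1)+4\geq10$.

The point above sends $a,b,c$, which leaves user~1 without $u$.
In~\eqref{eq:constraint} it is excluded by taking $E\subseteq D_1$ to be spanned by the functional that reads the coefficient of $u$.
Theorem~\ref{thm:K}, with $\lambda$ supported on the message types of~\cite{ma2025}, gives an achievable version of that LP for every $\Ksf$.

\section{Conclusion}
\label{sec:conclusion}

The linear capacity of every 4-LCBC is the value of a finite LP over indecomposable configurations of four subspaces.
We have not determined the unrestricted capacity of every 4-LCBC. The supremum of $\Clin/C$ over 4-user instances lies in $[5/4,4/3]$.
Theorem~\ref{thm:K} holds for any number of users, but our reduction to a finite list relies on a classification that is not available for five subspaces.

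\begin{thebibliography}{99}

\bibitem{sun2020}
H.~Sun and S.~A. Jafar, ``On the capacity of computation broadcast,'' {\it IEEE Trans. Inf. Theory}, vol.~66, 2020.

\bibitem{ma2025}
Y.~Ma and D.~Tuninetti, ``An achievable scheme for the K-user linear computation broadcast channel,'' arXiv preprint, Jan. 2025.

\bibitem{yao2024capacity}
Y.~Yao and S.~A. Jafar, ``The capacity of 3 user linear computation broadcast,'' {\it IEEE Trans. Inf. Theory}, vol.~70, 2024.

\bibitem{yao2024generic}
Y.~Yao and S.~A. Jafar, ``On the generic capacity of $K$-user symmetric linear computation broadcast,'' {\it IEEE Trans. Inf. Theory}, vol.~70, 2024.

\bibitem{lee2015}
N.~Lee, A.~G. Dimakis, and R.~W. Heath, ``Index coding with coded side-information,'' arXiv:1501.00077, 2015.

\bibitem{grossmann2017}
B.~W. Grossmann and H.~J. Woerdeman, ``Fractional minimal rank,'' arXiv:1710.07343, 2017.

\bibitem{gelfand1972}
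I.~M. Gelfand and V.~A. Ponomarev, ``Problems of linear algebra and classification of quadruples of subspaces in a finite-dimensional vector space,'' {\it Colloq. Math. Soc. J\'anos Bolyai}, vol.~5, pp.~163--237, 1972.

\bibitem{sun2026}
H.~Sun, ``Capacity meets the four subspace problem: Distributed linear computation and the cross-ratio,'' arXiv:2610.42023, 2026.

\bibitem{fortin2004}
M.~Fortin and C.~Reutenauer, ``Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank,'' {\it S\'em. Lothar. Combin.}, vol.~52, 2004.

\bibitem{ivanyos2018}
G.~Ivanyos, Y.~Qiao, and K.~V. Subrahmanyam, ``Constructive non-commutative rank computation is in deterministic polynomial time,'' {\it Comput. Complexity}, vol.~27, 2018; arXiv:1512.03531.

\bibitem{kerkmann2014}
K.~Kerkmann and M.~Reineke, ``Embeddings of representations,'' arXiv preprint, 2014.

\bibitem{dlab1976}
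V.~Dlab and C.~M. Ringel, ``Indecomposable representations of graphs and algebras,'' {\it Mem. Amer. Math. Soc.}, no.~173, 1976.

\bibitem{medina2004}
G.~Medina and A.~Zavadskij, ``The four subspace problem: An elementary solution,'' {\it Linear Algebra Appl.}, vol.~392, pp.~11--23, 2004.

\bibitem{ars1995}
M.~Auslander, I.~Reiten, and S.~O. Smal\o, {\it Representation Theory of Artin Algebras}. Cambridge Univ. Press, 1995.

\bibitem{mroz2012}
A.~Mr\'oz, ``The dimensions of the homomorphism spaces to indecomposable modules over the four subspace algebra,'' arXiv:1207.2081, 2012.

\bibitem{chistov1997}
A.~Chistov, G.~Ivanyos, and M.~Karpinski, ``Polynomial time algorithms for modules over finite dimensional algebras,'' in {\it Proc. ISSAC}, 1997.

\bibitem{gls1988}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver, {\it Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{karp1972}
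R.~M. Karp, ``Reducibility among combinatorial problems,'' in {\it Complexity of Computer Computations}. Plenum, 1972.

\bibitem{bcct2010}
J.~Bennett, A.~Carbery, M.~Christ, and T.~Tao, ``Finite bounds for H\"older--Brascamp--Lieb multilinear inequalities,'' {\it Math. Res. Lett.}, vol.~17, 2010.

\end{thebibliography}

\appendices

\section{Proof of Theorem~\ref{thm:K}}
\label{app:K}

\paragraph*{Converse}
Let $X_0\subseteq U_0^L$ satisfy~\eqref{eq:decode}, and put $X_k=X_0\cap U_k^L$. This defines a configuration $X$.
Since $V'_k\subseteq U_k$, condition~\eqref{eq:decode} is equivalent to
\begin{align}
X_k+(V'_k)^L=U_k^L,\qquad\forall k\in[\Ksf].
\label{eq:decode2}
\end{align}
The coordinate projections $p_1,\ldots,p_L:X\to U$ are morphisms.
Let $e_1,\ldots,e_s$ be a basis of $E\subseteq D_k$.
The $sL$ functionals $e_i\circ p_\ell$ are linearly independent on $U_k^L$ and vanish on $(V'_k)^L$. By~\eqref{eq:decode2}, they remain independent on $X_k$.
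Hence $\rho_{k,E}(X)\geq L\dim E$.

Let $\lambda_M$ be the multiplicity of the block $M$ in $X$, divided by $L$.
By additivity, $\lambda$ satisfies~\eqref{eq:constraint}, and its cost~\eqref{eq:objective} equals the rate $|X|/L$.

\paragraph*{Achievability for One User}
Let $\lambda$ be a rational solution with common denominator $T$, and put $X=\bigoplus_MM^{T\lambda_M}$. Then
\begin{align}
\rho_{k,E}(X)\geq T\dim E,\qquad\forall k\in[\Ksf],\ E\subseteq D_k.
\label{eq:scaled}
\end{align}
A morphism $f=(f_1,\ldots,f_T):X\to U^T$ induces a map $X_k\to(U_k/V'_k)^T$. Its transpose is
\begin{align*}
D_k^T\to X_k^*,\qquad (e_1,\ldots,e_T)\mapsto\textstyle\sum_te_t\circ f_t|_{X_k}.
\end{align*}
As $f$ varies, these transposes form a linear space $\Bc_k$.

Given a subspace $Y\subseteq D_k^T$, let $E\subseteq D_k$ be spanned by all components of all vectors in $Y$. Then $Y\subseteq E^T$.
The morphisms $f_t$ can be chosen independently, so $\Bc_k(Y)$ is exactly the span in~\eqref{eq:rho} for $X$. Thus
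\begin{align}
\dim\Bc_k(Y)=\rho_{k,E}(X),\qquad \dim Y\leq T\dim E.
\label{eq:hall}
\end{align}
By~\eqref{eq:scaled} and~\eqref{eq:hall}, alternative (a) of Lemma~\ref{lem:ncrank} fails.
Note that $\Hom(X^n,U^{Tn})=\FF^{n\times n}\otimes\Hom(X,U^T)$.
So alternative (b) gives an integer $n$ and a morphism $g_k:X^n\to U^{Tn}$ that maps $X_k^n$ onto $(U_k/V'_k)^{Tn}$.
By taking direct sums, we may use the same $n$ for all $k$.

\paragraph*{Achievability for All Users}
Consider $g=\sum_j\alpha_jg_j$ with indeterminates $\alpha_j$.
For each $k$, the induced map $X_k^n\to(U_k/V'_k)^{Tn}$ has a minor of order $m_kTn$ that is a nonzero polynomial in $\alpha$, because the map is onto when $g=g_k$.
The product of these minors has degree at most $\Ksf\dsf Tn$. If $\qsf^a$ exceeds this degree, the product is nonzero at some point of $\FF_{\qsf^a}^\Ksf$.

Replace each coordinate of this point by the $a\times a$ matrix of multiplication by it over $\FF$.
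We obtain a morphism $X^{na}\to U^{L}$, with $L=Tna$, that maps $X_k^{na}$ onto $(U_k/V'_k)^L$ for every $k$.
Its image in $U_0^L$ satisfies~\eqref{eq:decode} and has dimension at most $na|X|$.
The rate is therefore at most $|X|/T=\sum_M\lambda_M|M|$.

Finally, the coefficients in~\eqref{eq:constraint} are nonnegative. Hence any real solution can be rounded up to a rational one at arbitrarily small cost. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:four}}
\label{app:four}

Extend the size and the functions $\rho_{k,E}$ linearly to formal nonnegative combinations of blocks.
Write $M\preceq\Lambda$ if the combination $\Lambda$ has $|\Lambda|=|M|$ and $\rho_{k,E}(\Lambda)\geq\rho_{k,E}(M)$ for all $k$ and $E$.
Replacing $M$ by $\Lambda$ in a solution of the LP preserves feasibility and cost.
We show that every block can be replaced in this way by members of $\Mc(U)$.

Write $U=U^+\oplus U^{\rm r}\oplus U^-$, grouping the preinjective, regular and preprojective summands.
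Call $E\subseteq D_k$ {\it active} if it does not vanish on $U_k^+$.
If $E$ is inactive, the span in~\eqref{eq:rho} depends only on the morphisms into $U^{\rm r}\oplus U^-$.
Put $\Gamma=G/(\dsf+1)$, a formal combination of size $2$.

\paragraph*{Step~1: the block $G$}
We show that
\begin{align}
\rho_{k,E}(\Gamma)=1\quad\text{for every active }E.
\label{eq:generic}
\end{align}
Let $I$ be the subconfiguration of $U^+$ with $I_i=\sum_ff(G_i)$, where $f$ ranges over $\Hom(G,U^+)$.
Then $\hom(G,I)=\hom(G,U^+)$.

Since $I$ is a quotient of a sum of copies of $G$, it has no preprojective summand by Lemma~\ref{lem:class}(b).
Its regular summands have size at most $\dsf<|G|$. They therefore lie outside the tube of $G$ and receive no nonzero morphism from $G$.
For a preinjective block $N$, equations~\eqref{eq:euler} and~\eqref{eq:hom} give $\hom(G,N)=(\dsf+1)\delta(N)$. Hence
\begin{align*}
\delta(I)=\frac{\hom(G,I)}{\dsf+1}=\frac{\hom(G,U^+)}{\dsf+1}=\delta(U^+),
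\end{align*}
and $U^+/I$ has defect zero.
Every indecomposable summand of $U^+/I$ receives a nonzero morphism from $U^+$. So it has positive defect, by Lemma~\ref{lem:class}(b) if it is a block, and directly if it is one of the four additional objects.
Therefore $I=U^+$.

It follows that, for active $E$, the span in~\eqref{eq:rho} is a nonzero subspace of $G_k^*$.
This span is invariant under the field $\End(G)=\FF[x]/(\gamma)$, over which $G_k^*$ has dimension one.
So it is all of $G_k^*$, which proves~\eqref{eq:generic}.

\paragraph*{Step~2: regular blocks}
Let $M$ have length $\ell$ and lie in a tube with $r\in\{1,2\}$ simple blocks.
Let $\ell_U$ be the largest length of a summand of $U$ in this tube, or $0$ if there is none.
Suppose that $\ell-r\geq\ell_U$.

Let $M'$ be the regular subconfiguration of $M$ of length $\ell-r$, which may be zero.
By Lemma~\ref{lem:class}(d), it is isomorphic to the regular quotient $M''$ of $M$ of the same length.
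The dimension vectors of $M$ and $M'$ differ by $j\cdot(2;1,1,1,1)$, where $j=\deg\pi$ in the homogeneous tube of $\pi$, and $j=1$ in an exceptional tube.

Restriction from $M_k$ to $M'_k$ maps the span in~\eqref{eq:rho} for $M$ into the span for $M'$, with a kernel of dimension at most $j$.
Hence $\rho_{k,E}(M)\leq\rho_{k,E}(M')+j$ for every $E$.

Now let $E$ be inactive. There is no nonzero morphism $M\to U^-$.
A morphism from $M$ to a summand of $U^{\rm r}$ has a regular image of length at most $\ell_U\leq\ell-r$, so it factors through $M''$.
Hence $\rho_{k,E}(M)\leq\rho_{k,E}(M'')=\rho_{k,E}(M')$.

Together with~\eqref{eq:generic}, this gives $M\preceq M'+j\Gamma$.
Repeating the replacement leaves only $G$ and blocks of length at most $\ell_U+r-1$.
In a homogeneous tube, these are the blocks in (ii).
In an exceptional tube, length equals size, so these blocks have size at most $\dsf+1$ and are in (i).

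\paragraph*{Step~3: concavity for non-regular blocks}
By Lemma~\ref{lem:class}(a), each non-regular block of size at least $2\dsf+2$ belongs to a sequence of blocks $M^{(0)},M^{(1)},\ldots$ in which the dimension vector grows by $(2;1,1,1,1)$ at each step, and $|M^{(0)}|\in\{2\dsf+2,2\dsf+3\}$.
Both $\delta$ and $\epsilon$ are constant along the sequence.
Fix $k$ and $E$, and put $a_n=\rho_{k,E}(M^{(n)})$.
We claim that $a_n$ is concave in $n$.

Let $e_1,\ldots,e_s$ be a basis of $E$. Let $N$ be the configuration $U^s$ with its $k$-th subspace replaced by
\begin{align*}
N_k=\big\{(u_1,\ldots,u_s)\in U_k^s:\ \textstyle\sum_ie_i(u_i)=0\big\}.
\end{align*}
For any $M$, consider the linear map $(f_i)_i\mapsto\sum_ie_i\circ f_i|_{M_k}$ on $\Hom(M,U^s)$. Its image is the span in~\eqref{eq:rho}, and its kernel is $\Hom(M,N)$. Thus
\begin{align}
a_n=s\hom(M^{(n)},U)-\hom(M^{(n)},N).
\label{eq:difference}
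\end{align}

For a block $Y$, the number $\langle M^{(n)},Y\rangle$ is affine in $n$. So $\hom(M^{(n)},Y)$ is convex in $n$ by~\eqref{eq:hom}. Summing over the blocks of $N$ shows that $\hom(M^{(n)},N)$ is convex.

Next let $Y$ be a summand of $U$, so that $|Y|\leq\dsf$.
If $\delta(Y)=0$, then $\langle M^{(n)},Y\rangle$ is constant.
Otherwise, the term $|M^{(n)}|\delta(Y)/2$ in~\eqref{eq:euler} has absolute value at least $\dsf+1$, while the other two terms total at most $\dsf+1$ in absolute value. Therefore
\begin{align}
\delta(Y)\,\langle M^{(n)},Y\rangle\geq0,\qquad\forall n\geq0.
\label{eq:sign}
\end{align}
In both cases $\hom(M^{(n)},Y)$ is affine in $n$.
So the first term of~\eqref{eq:difference} is affine, and the claim follows.

Concavity and $a_0\geq0$ give
\begin{align}
n\,(a_n-a_{n-1})\leq a_n\leq\dim M_k^{(n)}\leq n+\dsf+2.
\label{eq:increment}
\end{align}

\paragraph*{Step~4: a bound for inactive $E$}
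We show that $a_n\leq2\dsf$ if $E$ is inactive. Write $M=M^{(n)}$.
If $M$ is preinjective, all its morphisms to $U$ land in $U^+$, so $a_n=0$.

Let $M$ be preprojective. By~\eqref{eq:hom} and~\eqref{eq:sign}, $\Hom(M,U^-)=0$.
Let $\varphi:M\to(U^{\rm r})^b$ have as components a basis of $\Hom(M,U^{\rm r})$.
Let $Q$ be minimal among the regular subconfigurations of $(U^{\rm r})^b$ that contain the image of $\varphi$.
Every functional in the span~\eqref{eq:rho} factors through $\varphi|_{M_k}$, so $a_n\leq|Q|$.

Let $S$ be a simple regular block.
A nonzero morphism $Q\to S$ has a proper regular kernel, so by minimality it does not vanish on the image of $\varphi$.
Hence $\hom(Q,S)\leq\hom(M,S)$.
By~\eqref{eq:euler}, the integer $\langle M,S\rangle$ is at least $-1/2$. It is therefore nonnegative and equals $\hom(M,S)$.

Now fix a tube, and let $j$ be as in Step~2. The dimension vectors of its simple blocks sum to $j\cdot(2;1,1,1,1)$. Summing over these simple blocks gives
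\begin{align*}
\sum_S\hom(Q,S)\leq\sum_S\langle M,S\rangle=-j\,\delta(M)\leq2j.
\end{align*}
Each block of $Q$ in this tube maps onto one such $S$, and so contributes at least $\dim\End(S)=j$ to the left side.
Thus $Q$ has at most two blocks in each tube, counted with multiplicity.

Each block of $Q$ embeds in $(U^{\rm r})^b$.
The kernels of its maps to the individual blocks of $(U^{\rm r})^b$ are regular, so they form a chain. Their intersection is zero, so one of them is zero.
Hence each block of $Q$ embeds in a single block of $U^{\rm r}$, which lies in the same tube.
Summing over the tubes gives $|Q|\leq2|U^{\rm r}|\leq2\dsf$.

\paragraph*{All together}
Let $n\geq2\dsf+2$.
By~\eqref{eq:increment}, the integer $a_n-a_{n-1}$ is at most $1$.
If $E$ is inactive, then~\eqref{eq:increment} and Step~4 show that it is at most $0$.
With~\eqref{eq:generic}, this gives
\begin{align*}
M^{(n)}\preceq M^{(n-1)}+\Gamma .
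\end{align*}
Repeating the replacement leaves only $G$ and blocks $M^{(n)}$ with $n\leq2\dsf+1$. The latter have size at most $6\dsf+5$.

By Theorem~\ref{thm:K}, it follows that $\Clin=\mathsf{LP}(\Mc(U))$.
The list has at most $16(6\dsf+5)+\dsf/2+1$ members.
A feasible finite LP with integer data and nonnegative objective has a rational optimal solution, and Theorem~\ref{thm:K} turns this solution into a code of rate $\Clin$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:complexity}}
\label{app:complexity}

\paragraph*{Part (a)}
We first build $\Mc(U)$.
The configuration $U$ can be decomposed into blocks in Las Vegas polynomial time~\cite{chistov1997}.
A block is homogeneous exactly when its four subspaces are pairwise complementary. In that case the third subspace identifies the first with the second, and the fourth is the graph of an operator with minimal polynomial $\pi^\ell$.
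Finding $\pi$ and $\gamma$ takes Las Vegas polynomial time, and the discrete blocks have explicit matrices.

Next, let $\lambda\geq0$ have common denominator $T$. Apply Lemma~\ref{lem:ncrank} to the four spaces $\Bc_k$ of Appendix~\ref{app:K}.
If it returns a subspace $Y$ for some $k$, then by~\eqref{eq:hall} the associated $E$ gives a constraint that $\lambda$ violates.
Otherwise, the construction in Appendix~\ref{app:K} gives a code whose rate is at most the cost of $\lambda$; the four coefficients $\alpha_j$ are found by searching a grid of polynomial size.
This {\it test} takes time polynomial in $\dsf$, $\log\qsf$, $T$ and the cost.

Assume without loss of generality that $1/\eta$ is an integer, and set $T=(2/\eta)\sum_{M\in\Mc(U)}|M|$.
For $c=0,\eta/2,\eta,\ldots,\dsf$ in turn, run the ellipsoid method for non-emptiness~\cite[Ch.~6]{gls1988} on the polytope of solutions with cost at most $c$.
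Nonnegativity and cost are checked directly at each queried point.
If both hold, round every coordinate up to a multiple of $1/T$, which adds at most $\eta/2$ to the cost, and run the test.
A constraint violated by the rounded point is also violated by the queried point, and we return it as a cut.
If the test produces a code, we stop.

All cuts are valid and have polynomial encoding length. So within polynomially many steps, either we stop or the polytope is correctly found to be empty.
The polytope is nonempty once $c\geq\Clin$. Hence we stop at some $c\leq\Clin+\eta/2$, with a code of rate at most $\Clin+\eta$.

The LP has $O(\dsf)$ variables and integer coefficients of magnitude $O(\dsf)$.
By Cramer's rule, the denominator of $\Clin$ is at most $\dsf^{O(\dsf)}$.
So a suitable $\eta=\dsf^{-O(\dsf)}$ determines $\Clin$ by continued fractions.

\paragraph*{A Construction for Parts (b) and (c)}
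Let $\Pc_1,\Pc_2,\Pc_3$ be partitions of a finite set $\Jc$, each into $r$ nonempty classes, and let $\Pc_4=\Pc_3$.
Consider the system
\begin{align}
x\geq0,\qquad \sum_{j\in c}x_j=1\quad\forall c\in\Pc_k,\ k\in[4].
\label{eq:matching}
\end{align}
Choose distinct monic irreducible polynomials $(\pi_j)_{j\in\Jc}$ of a common degree $a\geq2$ with $a=O(\log|\Jc|)$. Over a fixed field they can be found by exhaustive search in polynomial time.

Let $U=\bigoplus_jH(\pi_j)$, so that $\dsf=2a|\Jc|$. Identify each $H(\pi_j)_k$ with $\FF^a$, and put
\begin{align*}
V'_k=\big\{(u_j)_{j}\in U_k:\ \textstyle\sum_{j\in c}u_j=0\ \ \forall c\in\Pc_k\big\}.
\end{align*}
The class sums identify $U_k/V'_k$ with $\bigoplus_{c\in\Pc_k}\FF^a$, so $m_k=ra$.
Since $U_1\cap U_2=0$, every code has rate at least $2ra$.

Suppose that $x$ solves~\eqref{eq:matching}.
If $E\subseteq D_k$ has a nonzero component on the class $c$, then $\rho_{k,E}(H(\pi_j))=a$ for every $j\in c$, by the argument that ends Step~1 of Appendix~\ref{app:four}.
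Also, $\dim E$ is at most $a$ times the number of such classes.
So $\lambda_{H(\pi_j)}=x_j$ satisfies~\eqref{eq:constraint}, and $\Clin=2ra$.
If $x$ is integral, then sending the summands with $x_j=1$ is a scalar code of this rate.

Conversely, take a linear code of rate $2ra$ and batch size $L$, and let $X\subseteq U^L$ be its configuration.
By~\eqref{eq:decode2}, $\dim X_k\geq raL$ for all $k$, so $\delta(X)\geq0$.
Since $U$ is regular, $X$ has no preinjective summand. Hence all its summands are regular.
Now $U^L$ is a direct sum of simple objects of the abelian category of regular configurations. So $X\cong\bigoplus_jH(\pi_j)^{n_j}$, with the $j$-th part contained in $H(\pi_j)^L$.

Counting dimensions gives $\sum_jn_j=rL$.
Only the parts with $j\in c$ reach the component $c$ of $(U_k/V'_k)^L$, so~\eqref{eq:decode2} gives $\sum_{j\in c}n_j\geq L$.
Summing over the $r$ classes forces equality.
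Thus $x_j=n_j/L$ solves~\eqref{eq:matching}.

\paragraph*{Part (b)}
Membership in NP follows from~\eqref{eq:decode}.
Take an instance of three-dimensional matching~\cite{karp1972} in which every element lies in some triple. Let $\Jc$ be its set of triples, and let $\Pc_k$ group them by their $k$-th entry, for $k\in[3]$.
A scalar linear code of rate at most $2ra$ exists if and only if~\eqref{eq:matching} has an integral solution, that is, a perfect matching.

\paragraph*{Part (c)}
Let $\Jc=\{y_i,y'_i,z_i:i\in[n]\}\cup\{w\}$, with the partitions
\begin{align*}
\Pc_1:&\ \ \{y_i,z_i\}\ (i\in[n]),\ \ \{y'_1,\ldots,y'_n,w\};\\
\Pc_2:&\ \ \{y'_i,z_i\}\ (i\in[n]),\ \ \{y_1,\ldots,y_n,w\};\\
\Pc_3:&\ \ \{y_1,y'_1\},\ \ \{y_i,y'_i,z_{i-1}\}\ (2\leq i\leq n),\ \ \{z_n,w\}.
\end{align*}
Each has $n+1$ classes.
The system~\eqref{eq:matching} has the unique solution $x_{y_i}=x_{y'_i}=2^{-i}$, $x_{z_i}=1-2^{-i}$, $x_w=2^{-n}$.
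So $\Clin=2ra$, and $2^{-n}L$ is an integer for every linear code of this rate. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:unrestricted}}
\label{app:unrestricted}

\paragraph*{Part (a)}
Deleting user~$j$ leaves a 3-LCBC with capacity at most $C$. By~\cite{yao2024capacity}, it has a linear code of rate at most $C$.
Repeat these four codes until they have a common batch size $L$.
Take three batches $F_1,F_2,F_3$ of data, and put $F_4=F_1+F_2+F_3$.
For each $j$, apply to $F_j$ the code that omits user~$j$.

By linearity, each user has its side information for all four batches. It decodes its demand on three of them, and these determine the fourth.
This linear code sends at most $4CL$ symbols for $3L$ instances.

\paragraph*{Part (b)}
We use a Brascamp--Lieb type inequality. Its proof is the induction over critical subspaces from~\cite{bcct2010}.

\begin{lem}\label{lem:bl}
Let $M$ be a configuration. Let $h$ be a monotone function on the subspaces of $M_0$ that satisfies $h(0)=0$ and~\eqref{eq:super}. Suppose that $c_k\geq0$ and
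\begin{align}
\textstyle\sum_kc_k\dim(Y\cap M_k)\leq\dim Y,\qquad\forall\, Y\subseteq M_0.
\label{eq:bl}
\end{align}
Then $\sum_kc_kh(M_k)\leq h(M_0)$.
\end{lem}

\begin{proof}
We use induction on $|M|$, and discard the indices with $M_k=0$.
Taking $Y=M_k$ gives $c_k\leq1$. So the admissible vectors $c$ form a polytope, and it suffices to treat its vertices.

Suppose that~\eqref{eq:bl} is tight for some $Y\notin\{0,M_0\}$.
Then~\eqref{eq:bl} holds for the subspaces $M_k\cap Y$ of $Y$. By subtraction, it also holds for the subspaces $(M_k+Y)/Y$ of $M_0/Y$.
Apply the induction hypothesis to $h$ on $Y$, and to $h(\cdot)-h(Y)$ on $M_0/Y$. Adding the two bounds and using
\begin{align*}
h(M_k)\leq h(M_k\cap Y)+h(M_k+Y)-h(Y)
\end{align*}
gives the claim.

If there is no such $Y$, then the vertex has at most one nonzero coordinate, and the claim follows from monotonicity.
\end{proof}

Let $B$ be the block with dimension vector $(2n\pm1;n,n,n,n)$, and let $U=B^n$.
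For each $k$, choose a basis $\beta_1,\ldots,\beta_n$ of $B_k^*$. Let $V'_k$ be the kernel of the functional $(u_1,\ldots,u_n)\mapsto\sum_i\beta_i(u_i)$ on $U_k=B_k^n$.
Then $m_k=1$, and the $n$ inclusions $B\to U$ show that $\rho_{k,D_k}(B)=n$.
So $\lambda_B=1/n$ is feasible, and $\Clin\leq|B|/n=2\pm1/n$.

Let $N$ be a block with a nonzero morphism to $U$, and hence to $B$.
Then $\langle N,B\rangle\geq1$ by~\eqref{eq:hom}. Since $\epsilon(N)\cdot\epsilon(B)\leq1$, equation~\eqref{eq:euler} gives $\delta(N)/|N|\leq\delta(B)/|B|$. Equivalently,
\begin{align}
\frac{|B|}{4n}\sum_{k=1}^4\dim N_k\leq|N|.
\label{eq:slope}
\end{align}
For a subspace $Y\subseteq U_0$, sum~\eqref{eq:slope} over the blocks of $(Y;Y\cap U_1,\ldots,Y\cap U_4)$.
This proves~\eqref{eq:bl} for $U$ with $c_k=|B|/(4n)$.

Now take any code, and define $h$ as in Section~\ref{sec:missing}. Since $h(U_k)\geq1$, Lemma~\ref{lem:bl} gives
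\begin{align*}
R\geq h(U_0)\geq\frac{|B|}{4n}\sum_{k=1}^4h(U_k)\geq\frac{|B|}{n}.
\end{align*}
Hence $C=\Clin=2\pm1/n$.

Finally, add the four constraints with $E=D_k$ and compare with~\eqref{eq:slope}. This shows that a solution of cost $|B|/n$ uses only blocks for which~\eqref{eq:slope} is an equality.
Since $|\delta(B)|=2$ and $|B|$ is odd, Table~\ref{tab:blocks} shows that $B$ is the only such block. \hfill$\blacksquare$

\end{document}
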